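\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand\T{^{\mathrm{T}}}
\newcommand\U{\set{U}_\Phi^{\V{a},\V{b}}}
\newcommand\Rab{R_\Phi^{\V{a},\V{b}}}

\title{Minimax classification rules via one least-squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Mazuelas, Zanoni, and P\'erez obtains classification rules with the smallest worst-case 0-1 loss from the solution of a linear program. Existing proofs rest on strong duality, in some cases together with a minimax theorem. This paper gives a half-page proof that needs neither. For each competing rule, we find an unfavorable distribution by minimizing a sum of squared constraint violations. The violations must vanish, since otherwise they would improve the solution of the linear program. The proof uses only the existence of a minimum on a simplex and the derivative of a square. The same argument also provides a least favorable distribution.
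\end{abstract}

\section{Introduction}

Robust approaches to supervised classification judge a rule by its largest expected loss over an uncertainty set of distributions. The resulting minimax problem has one variable per feature-label pair for each player. Mazuelas, Zanoni, and P\'erez \cite[Theorem~1]{MZP19} showed that, for 0-1 loss and uncertainty sets defined by $m$ interval constraints on expectations, it is enough to solve a linear program in $2m+1$ variables. The rules so obtained are called linear probabilistic classifiers in \cite{MZP19} and minimax risk classifiers in later work \cite{MZP20,MSP22,MRG23}.

Existing proofs derive this result from general theorems of convex optimization. The proof in \cite{MZP19} computes a dual norm and a conjugate function, invokes strong Lagrange duality, and applies a minimax theorem both to the original game and to an auxiliary one. The version in \cite{MZP20} also combines Lagrange duality with the minimax theorem. The result was extended to general losses in \cite{MSP22} and to infinite feature sets in \cite{MRG23}. The last work follows the most direct route we know, which is to apply strong (Fenchel) duality to the inner maximization. For finite sets, that route amounts to the duality theorem of linear programming followed by elimination of the classification rule.

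\medskip\noindent\textbf{Main contributions}\medskip

This paper proves Theorem~1 of \cite{MZP19}, with no added hypotheses, by a direct calculation. No duality, minimax, or separation theorem is quoted, and the argument has no induction, sequence of approximations, or case distinction. Its ingredients are classical and are credited in the remarks after the theorem. The contribution is their arrangement into a short and complete proof. Specifically, we give:
\begin{itemize}
\item A self-contained proof that the linear program determines minimax rules and the minimax expected loss (Theorem~\ref{th1} in Section~\ref{sec-2}).
\item Direct proofs of two complementary facts: a least favorable distribution exists, and the program is solvable exactly when the uncertainty set is nonempty (Propositions~\ref{prop1} and~\ref{prop2} in Section~\ref{sec-3}). Neither is used for Theorem~\ref{th1}.
\end{itemize}

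\emph{Notation:} we keep the conventions of \cite{MZP19}. A real function on a finite set is identified with a vector, written in bold; $\V{u}^+$ is the component-wise positive part of $\V{u}$; $\preceq$ and $\succeq$ are component-wise inequalities; $\V{1}$ is the all-ones vector; and $\Delta(\set{Z})$ is the simplex of probability distributions on $\set{Z}$. For $\V{u}$ indexed by $\set{X}\times\set{Y}$, we write $\|\V{u}\|_{1,\infty}=\max_x\sum_y|u(x,y)|$ and $\|\V{u}\|_{\infty,1}=\sum_x\max_y|u(x,y)|$.

\section{Minimax classification under expectation constraints}\label{sec-2}

In this section we recall the setting, state the theorem, and compare its proof with earlier arguments.

Let $\set{X}$ and $\set{Y}$ be nonempty finite sets of features and labels. A classification rule is a function $h:\set{X}\times\set{Y}\to[0,1]$ with $\sum_y h(x,y)=1$ for every $x$. These rules form a convex set $\Delta(\set{X},\set{Y})$. Under a distribution $p\in\Delta(\set{X}\times\set{Y})$, rule $h$ has expected 0-1 loss
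$$\ell(h,p)=1-\V{p}\T\V{h}.$$

For $\Phi:\set{X}\times\set{Y}\to\mathbb{R}^m$, let $\B{\Phi}$ be the matrix with columns $\Phi(x,y)$, so that $\B{\Phi}\V{p}$ is the expectation of $\Phi$ under $p$. Vectors $\V{a}\preceq\V{b}$ in $\mathbb{R}^m$ define an uncertainty set and its minimax expected loss,
$$\U=\{p\in\Delta(\set{X}\times\set{Y}):\ \V{a}\preceq\B{\Phi}\V{p}\preceq\V{b}\},\qquad
\Rab=\min_{h\in\Delta(\set{X},\set{Y})}\ \max_{p\in\U}\ell(h,p).$$
For a triple $\theta=(\B{\alpha},\B{\beta},\gamma)\in\mathbb{R}^m\times\mathbb{R}^m\times\mathbb{R}$ we abbreviate
$$\V{f}_\theta=\B{\Phi}\T(\B{\alpha}-\B{\beta})+\V{1}\gamma,\qquad
D(\theta)=\V{a}\T\B{\alpha}-\V{b}\T\B{\beta}+\gamma.$$
Both expressions are linear in $\theta$.

\begin{theorem}[Theorem 1 of \cite{MZP19}]\label{th1}
Let $\theta^*=(\B{\alpha}^*,\B{\beta}^*,\gamma^*)$ be a solution of
\begin{align}\label{lp}
\max_{\theta}\ D(\theta)\qquad\text{s.t.}\quad\|\V{f}_\theta^+\|_{1,\infty}\leq1,\quad\B{\alpha},\B{\beta}\succeq\V{0}.
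\end{align}
Then $\U$ is nonempty, every classification rule $h^*$ with $\V{h}^*\succeq\V{f}_{\theta^*}$ satisfies
$$h^*\in\arg\min_{h\in\Delta(\set{X},\set{Y})}\ \max_{p\in\U}\ell(h,p),$$
and $\Rab=1-\V{a}\T\B{\alpha}^*+\V{b}\T\B{\beta}^*-\gamma^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof-th1}.
\end{proof}

Let $v=D(\theta^*)$. One line shows that $h^*$ has loss at most $1-v$ throughout $\U$. The substance of the theorem is that every rule $h$ has loss at least $1-v$ somewhere in $\U$, that is, that some distribution satisfies
$$\V{a}\preceq\B{\Phi}\V{p},\qquad\B{\Phi}\V{p}\preceq\V{b},\qquad\V{p}\T\V{h}\leq v.$$
We take the distribution that violates these inequalities least, as measured by the sum of squares $Q$. Its violations $\B{\alpha},\B{\beta},s$ give a triple $\theta=(\B{\alpha},\B{\beta},\gamma)$ such that $(\theta^*+\theta)/(1+s)$ is feasible in \eqref{lp} with value $v+Q/(1+s)$. Hence $Q=0$.

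This lower bound is the step that the proofs in \cite{MZP19,MZP20,MRG23} obtain by quoting strong duality. The route of \cite{MRG23} is brief once that theorem is granted. Written out in the standard way for finite sets, it has three stages. The first is Farkas' lemma, whose proof needs the closedness of a finitely generated cone or a combinatorial substitute \cite{Dax97}. The second deduces duality, treating separately the cases in which the multiplier of the objective is positive or zero \cite[Proposition~2]{Ste24}. The third dualizes the inner maximization and eliminates the rule. One calculation replaces all three here. Minimizing over the simplex removes the question of closedness, and adding $\theta^*$ before normalizing removes the cases, because the divisor is $1+s$ rather than $s$.

The use of a least-squares residual as a certificate comes from the projection proofs of Farkas' lemma (see \cite{Dax97}), and such residuals serve as dual ascent directions in the algorithm of \cite{BCGJ02}. Korman, McCann, and Seis \cite{KMS15} prove linear programming duality by quadratic penalization, passing to a limit in the penalty parameter. No such parameter appears here because the target value $v$ is already known. Sums of squared positive parts were used for matrix games by Brown and von Neumann \cite{BvN50}, and the normalization by $1+s$ has the form of Nash's improvement map \cite{Nas51}. The reading of the constraint in \eqref{lp} as domination by a classification rule is from \cite{MZP19,MSP22}.

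\section{Least favorable distributions and solvability}\label{sec-3}

This section establishes two facts that accompany the theorem. The first is the alternative expression for $\Rab$ in equation~(1) of \cite{MZP19}, which is deduced there from a minimax theorem. It follows by applying the same calculation to all deterministic rules at once.

\begin{proposition}\label{prop1}
Under the hypothesis of Theorem~\ref{th1}, there is $\bar p\in\U$ such that $\ell(h,\bar p)\geq\Rab$ for every classification rule $h$. Moreover,
$$\Rab=1-\min_{p\in\U}\|\V{p}\|_{\infty,1}.$$
\end{proposition}
\begin{proof}
See Appendix~\ref{proof-prop1}.
\end{proof}

As in \cite{MZP19}, Theorem~\ref{th1} starts from a solution of \eqref{lp}. For completeness, we include the standard criterion for such a solution to exist.

\begin{proposition}\label{prop2}
Problem \eqref{lp} has a solution if and only if $\U\neq\emptyset$.
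\end{proposition}
\begin{proof}
See Appendix~\ref{proof-prop2}.
\end{proof}

In particular, a solution exists whenever the intervals given by $\V{a}$ and $\V{b}$ contain the training averages of $\Phi$, since the empirical distribution then lies in $\U$.

\section{Conclusion}

The minimax property of linear probabilistic classifiers follows from the first-order condition of one least-squares problem on the probability simplex. If a rule had smaller worst-case loss than the linear program predicts, the residuals of that problem would produce a feasible point better than the optimum. This argument takes the place of the duality and minimax theorems in earlier proofs. It covers the whole setting of \cite{MZP19}; the later extensions to other losses and to infinite feature sets are not treated here.

\begin{thebibliography}{10}

\bibitem{MZP19}
S.~Mazuelas, A.~Zanoni, and A.~P\'erez.
Supervised classification via minimax probabilistic transformations.
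arXiv:1902.00693, 2019.

\bibitem{MZP20}
S.~Mazuelas, A.~Zanoni, and A.~P\'erez.
Minimax classification with 0-1 loss and performance guarantees.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2010.07964.

\bibitem{MSP22}
S.~Mazuelas, Y.~Shen, and A.~P\'erez.
Generalized maximum entropy for supervised classification.
\emph{IEEE Transactions on Information Theory}, 68, 2022. arXiv:2007.05447.

\bibitem{MRG23}
S.~Mazuelas, M.~Romero, and P.~Gr\"unwald.
Minimax risk classifiers with 0-1 loss.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2201.06487.

\bibitem{Dax97}
A.~Dax.
An elementary proof of Farkas' lemma.
\emph{SIAM Review}, 39(3):503--507, 1997.

\bibitem{Ste24}
B.~von Stengel.
Zero-sum games and linear programming duality.
\emph{Mathematics of Operations Research}, 49(2):1091--1108, 2024. arXiv:2205.11196.

\bibitem{BCGJ02}
E.~Barnes, V.~Chen, B.~Gopalakrishnan, and E.~L. Johnson.
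A least-squares primal-dual algorithm for solving linear programming problems.
\emph{Operations Research Letters}, 30:289--294, 2002.

\bibitem{KMS15}
J.~Korman, R.~J. McCann, and C.~Seis.
An elementary approach to linear programming duality with application to capacity constrained transport.
\emph{Journal of Convex Analysis}, 22(3):797--808, 2015.

\bibitem{BvN50}
G.~W. Brown and J.~von Neumann.
Solutions of games by differential equations.
In \emph{Contributions to the Theory of Games I}, pages 73--79. Princeton University Press, 1950.

\bibitem{Nas51}
J.~Nash.
Non-cooperative games.
\emph{Annals of Mathematics}, 54(2):286--295, 1951.

\end{thebibliography}

\section{Appendices}

\subsection{Proof of Theorem~\ref{th1}}\label{proof-th1}

The constraint $\|\V{f}_\theta^+\|_{1,\infty}\leq1$ holds exactly when $\V{f}_\theta\preceq\V{h}$ for some rule $h$. Indeed, $\V{f}_\theta\preceq\V{h}$ gives $\V{f}_\theta^+\preceq\V{h}$, and conversely we can complete $\V{f}_\theta^+$ to a rule by adding the missing mass at each $x$ to any label. So rules with $\V{h}^*\succeq\V{f}_{\theta^*}$ exist. Fix any such $h^*$ and let $v=D(\theta^*)$.

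For every $\theta$ and every distribution $p$, expanding $\V{p}\T\V{f}_\theta$ gives
\begin{align}\label{identity}
D(\theta)=\V{p}\T\V{f}_\theta+\B{\alpha}\T(\V{a}-\B{\Phi}\V{p})+\B{\beta}\T(\B{\Phi}\V{p}-\V{b}).
\end{align}
For $\theta=\theta^*$ and $p\in\U$ the last two terms are nonpositive, so
\begin{align}\label{upper}
v\leq\V{p}\T\V{f}_{\theta^*}\leq\V{p}\T\V{h}^*\qquad\text{for all }p\in\U.
\end{align}

Now let $h$ be any rule. Choose $p$ in the compact set $\Delta(\set{X}\times\set{Y})$ that minimizes the continuous function
$$Q(p)=\|\B{\alpha}\|_2^2+\|\B{\beta}\|_2^2+s^2,\quad\text{where}\quad
\B{\alpha}=(\V{a}-\B{\Phi}\V{p})^+,\ \ \B{\beta}=(\B{\Phi}\V{p}-\V{b})^+,\ \ s=(\V{p}\T\V{h}-v)^+.$$
Since $(t^+)^2$ has derivative $2t^+$, the gradient of $Q$ at $p$ is $2\V{g}$ with $\V{g}=s\V{h}-\B{\Phi}\T(\B{\alpha}-\B{\beta})$. Moving $p$ toward a point mass cannot decrease $Q$, so every component of $\V{g}$ is at least $\gamma:=\V{p}\T\V{g}$. For $\theta=(\B{\alpha},\B{\beta},\gamma)$ we have $s\V{h}-\V{f}_\theta=\V{g}-\V{1}\gamma$, and therefore
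$$\V{f}_\theta\preceq s\V{h},\qquad\V{p}\T\V{f}_\theta=s\,\V{p}\T\V{h}.$$
Substituting the equality in \eqref{identity} and using $t^+t=(t^+)^2$, we get
$$D(\theta)=s\,\V{p}\T\V{h}+\|\B{\alpha}\|_2^2+\|\B{\beta}\|_2^2=sv+Q(p).$$
By linearity, the triple $\theta'=(\theta^*+\theta)/(1+s)$ satisfies
$$\V{f}_{\theta'}\preceq\frac{\V{h}^*+s\V{h}}{1+s},\qquad D(\theta')=v+\frac{Q(p)}{1+s}.$$
Its first two components are nonnegative vectors and $(h^*+sh)/(1+s)$ is a rule, so $\theta'$ is feasible in \eqref{lp}. Thus $D(\theta')\leq v$, which forces $Q(p)=0$. This means that $p\in\U$ and $\V{p}\T\V{h}\leq v$.

Hence the compact set $\U$ is nonempty and, using \eqref{upper}, every rule $h$ satisfies
$$\max_{p\in\U}\ell(h,p)\ \geq\ 1-v\ \geq\ \max_{p\in\U}\ell(h^*,p).$$
So $h^*$ is minimax, and the case $h=h^*$ gives $\Rab=1-v$.\qed

\subsection{Proof of Proposition~\ref{prop1}}\label{proof-prop1}

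Keep $h^*$ and $v$ as above, and let $h_1,\ldots,h_k$ be the rules with values in $\{0,1\}$. Choosing a most probable label for each $x$ shows that every distribution $p$ satisfies
\begin{align}\label{bayes}
\max_{h\in\Delta(\set{X},\set{Y})}\V{p}\T\V{h}=\max_j\V{p}\T\V{h}_j=\|\V{p}\|_{\infty,1}.
\end{align}
Let $\bar p$ minimize $Q(p)=\|\B{\alpha}\|_2^2+\|\B{\beta}\|_2^2+\sum_js_j^2$ over $\Delta(\set{X}\times\set{Y})$, with $\B{\alpha},\B{\beta}$ as before and $s_j=(\V{p}\T\V{h}_j-v)^+$. At $\bar p$, set
$$s=\sum_js_j,\qquad\V{g}=\sum_js_j\V{h}_j-\B{\Phi}\T(\B{\alpha}-\B{\beta}),\qquad\gamma=\bar{\V{p}}\T\V{g},\qquad\theta=(\B{\alpha},\B{\beta},\gamma).$$
The gradient of $Q$ is again $2\V{g}$, so $\V{g}\succeq\V{1}\gamma$. Therefore $\V{f}_\theta\preceq\sum_js_j\V{h}_j$, the two sides have the same expectation under $\bar p$, and \eqref{identity} gives $D(\theta)=sv+Q(\bar p)$. Since $(h^*+\sum_js_jh_j)/(1+s)$ is a rule, $(\theta^*+\theta)/(1+s)$ is feasible in \eqref{lp}. Its value is $v+Q(\bar p)/(1+s)$, so $Q(\bar p)=0$.

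Thus $\bar p\in\U$ and $\bar{\V{p}}\T\V{h}_j\leq v$ for all $j$. By \eqref{bayes}, we get $\|\bar{\V{p}}\|_{\infty,1}\leq v$ and $\ell(h,\bar p)\geq1-v=\Rab$ for every rule $h$. Finally, \eqref{upper} and \eqref{bayes} give $\|\V{p}\|_{\infty,1}\geq v$ for all $p\in\U$, so the minimum of this norm over $\U$ is $v$.\qed

\subsection{Proof of Proposition~\ref{prop2}}\label{proof-prop2}

Necessity is part of Theorem~\ref{th1}. For sufficiency, let $p\in\U$. The feasible set of \eqref{lp} contains $\theta=0$ and is described by finitely many linear inequalities, namely $\B{\alpha},\B{\beta}\succeq\V{0}$ and $\sum_{y\in\set{S}}f_\theta(x,y)\leq1$ for $x\in\set{X}$, $\set{S}\subseteq\set{Y}$. On this set, \eqref{identity} gives $D(\theta)\leq\V{p}\T\V{f}_\theta\leq1$.

Given a feasible point, consider the affine subspace on which its active inequalities hold with equality. If $D$ is not constant there, move within the subspace along a line on which $D$ increases. Since $D\leq1$ on the feasible set, a further inequality becomes active, and we stop at the first point where this happens. After finitely many such moves we reach a feasible point, at least as good as the initial one, such that $D$ is constant on its subspace. There are finitely many of these subspaces, so $D$ takes finitely many values at such points. The largest of these values is the maximum in \eqref{lp}.\qed

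\end{document}
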